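# Sharp first order error estimates for approximating optimal control problems governed by variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control problem for an elliptic variational inequality is approximated by penalizing the Fenchel gap with weight $1/\varepsilon$. For a strongly monotone $C^1$ operator, a $C^1$ state cost, a compact control operator and an arbitrary convex potential, we give sharp upper and lower bounds for the coefficient of $\varepsilon$ in the error of the optimal value. For a clamped beam over a $C^2$ obstacle lying below its ends, with unconstrained distributed control and quadratic control cost, we compute the coefficient exactly, whatever the contact set.

**Key words.** Optimal control, variational inequalities, Fenchel gap, error expansion, clamped beam.

## 1. Introduction

This paper concerns the problem

$$j_0=\inf\{g(y)+h(u)\,;\ Ay+\partial\varphi(y)\ni Bu+f\}\tag{1.1}$$

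in a real separable Hilbert space $V$. Unless otherwise stated, the data are as follows.

(i) $A\in C^1(V,V')$ and $\langle Ay-Ax,y-x\rangle\ge\omega\|y-x\|^2$ for some $\omega>0$.

(ii) $\varphi:V\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous (l.s.c.).

(iii) $g\in C^1(V)$ is bounded below. The function $h$ is proper, convex and l.s.c. on a real Hilbert space $U$, and $h(u)\to+\infty$ as $|u|\to\infty$.

(iv) $B:U\to V'$ is linear and compact, and $f\in V'$.

The norms of $V$ and $V'$ are written $\|\cdot\|$, their pairing $\langle\cdot,\cdot\rangle$, and the norm of $U$ is $|\cdot|$. The Fenchel gap

$$G(y,v)=\varphi(y)+\varphi^*(v)-\langle v,y\rangle\ge0\tag{1.2}$$

vanishes exactly when $v\in\partial\varphi(y)$. The approximating problem is

$$j_\varepsilon=\inf\Big\{g(y)+h(u)+\frac1\varepsilon G(y,v)\,;\ Ay+v=Bu+f\Big\},\tag{1.3}$$

and we study the normalized error

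$$c_\varepsilon=(j_0-j_\varepsilon)/\varepsilon\ge0 .$$

Barbu, Neittaanmäki and Niemistö [2], using an idea of Barbu and Tiba [3], treated (1.3) for $V=V'=H$ and a maximal monotone $A$ with compact inverse such that

$$\varphi((I+tA)^{-1}y)\le\varphi(y)+Ct\qquad\forall y\in H,\ t>0.\tag{1.4}$$

Their Theorem 1 asserts solvability and convergence, without a rate. Related work is in [5], in [9] for second order obstacle problems, and in [13] for evolution equations.

The best published estimate known to us for general $\varphi$ comes from the error bound argument of bilevel programming ([15], [14, Section 2]). It gives $c_\varepsilon\le\Lambda^2/4\omega$ when $g$ is $\Lambda$-Lipschitz. It does not decide whether the error in a given problem really has order $\varepsilon$, nor does it identify the coefficient. For smooth $\varphi$ one can approach these questions by Taylor's formula. Here $\varphi$ is arbitrary.

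Let $p$ be an adjoint state, $m=\langle g'(y)-A'(y)^*p,p\rangle$, and let $Q$ be the weak second subderivative of $\varphi$ in the direction $p$. Theorem 2 places the limit points of $c_\varepsilon$ between $Q/2$, for a suitable $p$, and $\sup m$. Control constraints are allowed. Suppose in addition:

(v) $B$ has dense range, $h\in C^1(U)$ is strongly convex, and $A'(y)-A'(y)^*$ is compact for every $y$.

Then Theorem 3 halves the upper bound:

$$\tfrac12\sup Q\le\liminf_{\varepsilon\to0}c_\varepsilon\le\limsup_{\varepsilon\to0}c_\varepsilon\le\tfrac12\sup m ,$$

the suprema being over the optimal controls. The examples of Section 5 show that all these bounds are sharp.

Under (v) we determine $\lim c_\varepsilon$ in two cases: when the solution map is differentiable along one specified line at each optimum (Theorem 3), and for the clamped beam, with no differentiability or strict complementarity assumption (Theorem 4). In both cases we also find a criterion by which the method selects among optimal controls. Under quadratic growth, the control error is then $o(\sqrt\varepsilon)$, where the error bound argument gives $O(\sqrt\varepsilon)$.

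None of these results uses (1.4). They do use the smoothness and strong monotonicity in (i) and (iii), which [2, Theorem 1] does not assume. We therefore begin with a convergence theorem that covers both settings.

## 2. Convergence of the approximating problem

An *approximating sequence* consists of numbers $\varepsilon_n\downarrow0$ and triples $(y_n,v_n,u_n)$ such that, with $G_n=G(y_n,v_n)$,

$$Ay_n+v_n=Bu_n+f,\qquad g(y_n)+h(u_n)+G_n/\varepsilon_n\le j_{\varepsilon_n}+o(\varepsilon_n).$$

**Theorem 1.** *Let $V$ be any real Hilbert space, $A:D(A)\subset V\to V'$ single valued and monotone, and $B$ linear and bounded. Let $g:V\to\,]-\infty,+\infty]$ be l.s.c. and bounded below, let $\varphi,h$ be as in (ii), (iii), and let $j_0<\infty$. Assume:*

(M) *$T=A+\partial\varphi$ is maximal monotone, and $\{x_n\}$ is relatively compact whenever $Tx_n\ni Bu_n+f+r_n$ with $\{u_n\}$ bounded and $r_n\to0$.*

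*Then $j_\varepsilon\to j_0$. Every approximating sequence has a subsequence along which $y_n\to y$, $u_n\rightharpoonup u$, $g(y_n)\to g(y)$ and $h(u_n)\to h(u)$, where $(y,u)$ solves (1.1).*

The hypotheses of [2] imply (M). Indeed, by [6, Proposition 2.17], condition (1.4) with $C\ge0$ makes $T$ maximal monotone and gives $\|Ay\|\le\|z\|+\sqrt C$ for $z\in Ty$. Hypotheses (i)–(iv) also imply (M), since $S=T^{-1}$ is then defined on all of $V'$ and is $1/\omega$-Lipschitz.

**Proof.** If $\xi\in\partial\varphi(x)$, then

$$G(y,v)+\langle\xi-v,x-y\rangle=G(y,\xi)+G(x,v)\ge0.\tag{2.1}$$

We use an argument of Brøndsted–Rockafellar type. Since $j_{\varepsilon_n}\le j_0$, the sequence $u_n$ is bounded and $G_n\to0$. Let $\mathcal I:V\to V'$ be the Riesz map. By maximality there is $x_n$ with

$$\mathcal I(x_n-y_n)+Tx_n\ni Bu_n+f=Ay_n+v_n .$$

Pairing with $x_n-y_n$ and using (2.1) gives $\|x_n-y_n\|^2\le G_n$. By (M), a subsequence satisfies $x_n,y_n\to y$ and $u_n\rightharpoonup u$. Maximality gives $Ty\ni Bu+f$. Hence

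$$j_0\le g(y)+h(u)\le\liminf g(y_n)+\liminf h(u_n),$$

whereas $g(y_n)+h(u_n)\le j_{\varepsilon_n}+o(1)\le j_0+o(1)$. All the assertions follow. ∎

Under (i)–(iv), inequality (2.1) also gives

$$\omega\|y-S(Ay+v)\|^2\le G(y,v).\tag{2.2}$$

If moreover $A$ is linear and $g$ is convex, then (1.3) has a solution. Minimizing sequences are bounded by (2.2), and on the constraint set $G=\varphi(y)+\varphi^*(v)+\langle Ay,y\rangle-\langle Bu+f,y\rangle$ is weakly sequentially l.s.c.

**Remark 1.** Theorem 1 does not assert solvability of (1.3), because that part of [2, Theorem 1] fails as stated. Take $H=L^2(-1,1)$, $Ay=-y''$ on $H^2\cap H_0^1$, $\varphi$ the indicator of $\{y\ge0\}$, $U=\mathbf R$, $h(u)=|u|$, $B=0$ and $f=0$. With $\chi=1-|x|$, let $g(y)=\frac12\int|y'-\chi'|^2$ on $H_0^1$ and $g=+\infty$ elsewhere.

All hypotheses of [2] hold. Problem (1.3) minimizes $g(y)+\varepsilon^{-1}\int|y'|^2$ over the concave functions in $H^2\cap H_0^1$. The unique minimizer over $H_0^1$ is $\varepsilon\chi/(2+\varepsilon)$. It is an $H^1$ limit of such functions but is not in $H^2$, so the infimum is not attained.

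## 3. First order error estimates for problem (1.3)

From now on (i)–(iv) hold. Put $J(u)=g(S(Bu+f))+h(u)$ and let $U^*$ be the set of its minimizers. For $u\in U^*$ write

$$y=S(Bu+f),\qquad v=Bu+f-Ay,\qquad L=A'(y),$$

$$P(u)=\{p\in V\,;\ -B^*p\in\partial h(u)\},$$

$$\varphi_t(q)=t^{-2}\big(\varphi(y+tq)-\varphi(y)-t\langle v,q\rangle\big)\ge0 .$$

For $p\in P(u)$ set

$$\mu=g'(y)-L^*p,\qquad m(u,p)=\langle\mu,p\rangle,$$

$$Q(u,p)=\inf\{\liminf2\varphi_{t_n}(q_n)\,;\ t_n\downarrow0,\ q_n\rightharpoonup p\}.$$

Thus $Q$ is the weak second subderivative of [7], [8]. Let $M$ be the supremum of $m(u,p)$ over $u\in U^*$ and $p\in P(u)$. Since $m(u,p)\le\|g'(y)\|^2/4\omega$ and the optimal states form a relatively compact set, $M<\infty$.

**Theorem 2.** *Assume (i)–(iv). For every $u\in U^*$ there is $p\in P(u)$ such that*

$$\tfrac12Q(u,p)\le\liminf_{\varepsilon\to0}c_\varepsilon\le\limsup_{\varepsilon\to0}c_\varepsilon\le M.\tag{3.1}$$

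The proof requires a way of correcting the state equation without increasing the gap much.

**Lemma 1.** *Let $G=G(y,v)<\infty$, $r\in V'$ and $0<\theta\le1$. There is $(\hat y,\hat v)$ with $A\hat y+\hat v=Ay+v+r$ and*

$$\|\hat y-y\|\le\theta\sqrt{G/\omega}+\frac{\|r\|}\omega,\qquad G(\hat y,\hat v)\le(1-\theta)\Big(G+\frac{\|r\|^2}{4\omega\theta}\Big).$$

**Proof.** The operator $A_\theta x=\theta^{-1}\big(A(y+\theta(x-y))-Ay\big)$ satisfies (i) and vanishes at $y$. Solve $A_\theta x+\xi=v+r/\theta$ with $\xi\in\partial\varphi(x)$, and put $s=\|x-y\|$. By (2.1),

$$-G\le\langle\xi-v,x-y\rangle\le\frac{\|r\|s}\theta-\omega s^2\le\frac{\|r\|^2}{4\omega\theta^2}.$$

In particular $s\le\sqrt{G/\omega}+\|r\|/(\omega\theta)$. The pair $(\hat y,\hat v)=(1-\theta)(y,v)+\theta(x,\xi)$ satisfies the required equation. Convexity of $\varphi$ and $\varphi^*$ gives

$$G(\hat y,\hat v)\le(1-\theta)G+\theta(1-\theta)\langle\xi-v,x-y\rangle,$$

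and both estimates follow. ∎

**Proof of Theorem 2.** *Upper bound.* Take an approximating sequence with $c_{\varepsilon_n}\to\limsup c_\varepsilon$ which converges as in Theorem 1. Let $\Pi=(I+\partial h)^{-1}$. The map

$$x\mapsto-B\,\Pi\big(u_n-B^*(x-y_n)/\varepsilon_n\big)$$

is monotone and Lipschitz, so its sum with $T$ is onto. Hence there are $x_n=y_n+\varepsilon_np_n$ and $\tilde u_n$ with

$$x_n=S(B\tilde u_n+f),\qquad u_n-\tilde u_n-B^*p_n\in\partial h(\tilde u_n).\tag{3.2}$$

By (2.1), $\langle B(\tilde u_n-u_n),p_n\rangle\ge\langle Ax_n-Ay_n,p_n\rangle-G_n/\varepsilon_n$. The subgradient inequality for $h$ therefore yields

$$h(\tilde u_n)+|\tilde u_n-u_n|^2+\langle Ax_n-Ay_n,p_n\rangle\le h(u_n)+G_n/\varepsilon_n .$$

The right side is bounded and $h$ is bounded below. Thus $\varepsilon_n\|p_n\|^2$ is bounded and $x_n\to y$. Adding $g(x_n)$ and using $g(x_n)+h(\tilde u_n)\ge j_0$, we obtain

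$$\varepsilon_nc_{\varepsilon_n}+|\tilde u_n-u_n|^2\le g(x_n)-g(y_n)-\langle Ax_n-Ay_n,p_n\rangle+o(\varepsilon_n).\tag{3.3}$$

The right side is at most $\varepsilon_n(C\|p_n\|-\omega\|p_n\|^2+o(1))$. So $p_n$ is bounded and $\tilde u_n-u_n\to0$.

Along a subsequence, $p_n\rightharpoonup p$ and $B^*p_n\to B^*p$, and (3.2) gives $p\in P(u)$. Divide (3.3) by $\varepsilon_n$. Since $A$ and $g$ are $C^1$ and $q\mapsto\langle Lq,q\rangle$ is weakly l.s.c., we get $\lim c_{\varepsilon_n}\le m(u,p)\le M$.

*Lower bound.* Fix $u\in U^*$. Let $\Lambda>0$ be a Lipschitz constant of $g$ near $y$, and put $\rho=3\Lambda/(2\omega)$. Define

$$k(q)=\max_{d\in U}\big\{h(u)-h(u+d)-\tfrac12|d|^2-\langle Bd,q\rangle\big\}\ge0 .$$

The maximizer is $d(q)=\Pi(u-B^*q)-u$. The function $k$ is convex and $C^1$, with $k'(q)=-Bd(q)$, and it vanishes exactly on $P(u)$.

Fix $N\ge1$. Let $q$ minimize $\varphi_\varepsilon+Nk$ on the ball $\|q\|\le\rho$, and let $d=d(q)$. Since $\varphi_\varepsilon(0)=0$, the sum rule applies and gives

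$$\eta+r=NBd,\qquad\eta\in\partial\varphi_\varepsilon(q),\qquad\langle r,q\rangle=\rho\|r\|.$$

Put $\gamma=\varphi_\varepsilon^*(\eta)\ge0$. Then $G(y,v+\varepsilon\eta)=\varepsilon^2\gamma$ and

$$\gamma+\rho\|r\|=N\langle Bd,q\rangle-\varphi_\varepsilon(q).\tag{3.4}$$

So $\gamma$ and $r$ are bounded independently of $\varepsilon$.

Apply Lemma 1 to $(y,v+\varepsilon\eta)$ with residual $\varepsilon r$ and $\theta=\min(1,\|r\|/\Lambda)$. If $r=0$, leave the pair unchanged. We get $A\hat y+\hat v=B(u+\varepsilon Nd)+f$ with $\|\hat y-y\|=O(\varepsilon)$. For $r\ne0$,

$$\theta\big(\Lambda\sqrt{\gamma/\omega}-\gamma\big)\le\frac{\Lambda\|r\|}{4\omega},\qquad\frac{(1-\theta)\|r\|^2}{4\omega\theta}\le\frac{\Lambda\|r\|}{4\omega}.$$

In either case, for small $\varepsilon$,

$$g(\hat y)+G(\hat y,\hat v)/\varepsilon\le g(y)+\varepsilon(\gamma+\rho\|r\|).$$

For $\varepsilon N\le1$, convexity gives $h(u+\varepsilon Nd)\le h(u)-\varepsilon N\big(k(q)+\langle Bd,q\rangle\big)$. Adding these inequalities and using (3.4),

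$$c_\varepsilon\ge\varphi_\varepsilon(q)+Nk(q)\qquad\text{for all sufficiently small }\varepsilon .$$

Choose $\varepsilon_N\downarrow0$ for which this holds and $c_{\varepsilon_N}\to\liminf c_\varepsilon<\infty$. A subsequence of the corresponding $q_N$ converges weakly to some $p$. Then $k(p)=0$, that is $p\in P(u)$, and $\frac12Q(u,p)\le\liminf c_\varepsilon$. ∎

Now assume (v) as well. Then $B^*$ is injective, so $P(u)$ consists of one point $p$, and we write $m(u)$ and $Q(u)$. Fix $\kappa\ge0$ such that

$$J(u')\ge j_0+\kappa\operatorname{dist}(u',U^*)^2\quad\text{whenever }\operatorname{dist}(u',U^*)\text{ is small enough}.\tag{3.5}$$

The choice $\kappa=0$ is always possible.

**Theorem 3.** *Assume (i)–(v).*

(a) *We have*

$$\tfrac12\sup_{U^*}Q\le\liminf_{\varepsilon\to0}c_\varepsilon\le\limsup_{\varepsilon\to0}c_\varepsilon\le\tfrac12M .$$

(b) *Suppose that for every $u\in U^*$ the curve $t\mapsto S\big(Bu+f+t(\mu+Lp)\big)$ is differentiable at $t=0$ in the norm of $V$. Then $M$ is attained and*

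$$j_\varepsilon=j_0-\tfrac12M\varepsilon+o(\varepsilon).\tag{3.6}$$

*Every approximating sequence satisfies*

$$G_n=\tfrac12M\varepsilon_n^2+o(\varepsilon_n^2),\qquad g(y_n)+h(u_n)=j_0-M\varepsilon_n+o(\varepsilon_n).\tag{3.7}$$

*The set $\{u_n\}$ is relatively compact in $U$, and its limit points maximize $m$ on $U^*$. If (3.5) holds with $\kappa>0$, then $\operatorname{dist}(u_n,U^*)=o(\sqrt{\varepsilon_n})$.*

The proof magnifies $\varphi$ around $(y_n,v_n)$ at scale $\varepsilon_n$. Optimality forces the graph of the subdifferential of the limit into a half-space, and integrating this constraint produces the factor $\frac12$. The use of the dense range in the first lemma goes back to Mignot [11].

**Lemma 2.** *Let $\varepsilon_n\downarrow0$, $Ay_n+v_n=Bu_n+f$, $y_n\to y$ and $u_n\to u$, where $(y,u)$ is optimal. Suppose that*

$$v_n+\varepsilon_n\eta_n\in\partial\varphi(y_n+\varepsilon_nw_n),\qquad w_n\rightharpoonup w,\qquad Lw_n+\eta_n\to Lw+\eta.\tag{3.8}$$

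*Then*

$$\limsup\frac{j_0+\kappa\operatorname{dist}(u_n,U^*)^2-g(y_n)-h(u_n)}{\varepsilon_n}\le\langle\mu,w\rangle-\langle\eta,p\rangle .$$

**Proof.** Put $e=Lw+\eta$. Since $A$ is $C^1$, (3.8) gives $y_n+\varepsilon_nw_n=S(Bu_n+f+\varepsilon_ne+o(\varepsilon_n))$. Fix $d\in U$. As $S$ is Lipschitz and $h'(u)=-B^*p$,

$$J(u_n+\varepsilon_nd)\le g(y_n)+h(u_n)+\varepsilon_n\big(\langle g'(y),w\rangle-\langle Bd,p\rangle+C\|Bd-e\|\big)+o(\varepsilon_n),$$

with $C$ independent of $d$. By (3.5) and $\operatorname{dist}(u_n,U^*)\to0$, the left side is at least $j_0+\kappa\operatorname{dist}(u_n,U^*)^2-o(\varepsilon_n)$. Let $n\to\infty$, and then let $Bd\to e$. ∎

For constant sequences the lemma says:

$$v+t\eta+o(t)\in\partial\varphi(y+tw+o(t))\ \text{ as }t\downarrow0\quad\Longrightarrow\quad\langle\eta,p\rangle\le\langle\mu,w\rangle.\tag{3.9}$$

**Lemma 3.** *Every approximating sequence has a subsequence along which $u_n\to u\in U^*$ strongly and the limits*

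$$\gamma=\lim\frac{G_n}{\varepsilon_n^2},\qquad b=\lim\Big(c_{\varepsilon_n}+\frac{\kappa\operatorname{dist}(u_n,U^*)^2}{\varepsilon_n}\Big)$$

*exist and are finite. The subsequence can be chosen so that there is a convex l.s.c. function $\phi\ge-\gamma$ with $\phi(0)\le0$ and the following property. Whenever $\eta\in\partial\phi(w)$, there are $w_n,\eta_n$ satisfying (3.8), and*

$$\langle\eta,p\rangle\le\langle\mu,w\rangle-b-\gamma.\tag{3.10}$$

**Proof.** Take the subsequence of Theorem 1. Strong convexity and $h(u_n)\to h(u)$ give $u_n\to u$. Put $\gamma_n=G_n/\varepsilon_n^2$. By (2.2),

$$j_0\le J(u_n)\le g(y_n)+h(u_n)+C\varepsilon_n\sqrt{\gamma_n}\le j_0+\varepsilon_n\big(C\sqrt{\gamma_n}-\gamma_n+o(1)\big).$$

So we may assume that $\gamma<\infty$ and $b\in[0,\infty]$ exist. Define

$$\phi_n(w)=\varepsilon_n^{-2}\big(\varphi(y_n+\varepsilon_nw)-\varphi(y_n)-\varepsilon_n\langle v_n,w\rangle\big).$$

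Then $\phi_n(0)=0$, $\inf\phi_n=-\gamma_n$, and the inclusion in (3.8) means $\eta_n\in\partial\phi_n(w_n)$.

We pass to the limit through Moreau envelopes, as is customary in variational convergence [1]. Give $V$ the equivalent Hilbert norm $[w]^2=\langle Rw,w\rangle$, where $R=\frac12(L+L^*)$, and put

$$E_n(x)=\min_w\big\{\phi_n(w)+\tfrac12[w-x]^2\big\}.$$

Both $E_n$ and $\frac12[\cdot]^2-E_n$ are convex, and $-\gamma_n\le E_n\le\frac12[\cdot]^2$. The $E_n$ are therefore equi-Lipschitz on bounded sets. By separability, a subsequence converges pointwise to a continuous function $E$.

Moreau's theorem ([12], [4, Theorem 18.15]) states that if $E$ and $\frac12[\cdot]^2-E$ are continuous and convex, then $E$ is the envelope of a proper convex l.s.c. function $\phi$. In particular $E$ is differentiable and $\phi\ge E\ge-\gamma$. Since $\phi+\frac12[\cdot]^2$ is the conjugate of $\frac12[\cdot]^2-E$, we have $\phi(0)=\sup(E-\frac12[\cdot]^2)\le0$.

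Let $\eta\in\partial\phi(w)$ and $x=w+R^{-1}\eta$, so that $\eta=E'(x)$. Put $\eta_n=E_n'(x)$ and $w_n=x-R^{-1}\eta_n$. Then $\eta_n\in\partial\phi_n(w_n)$. The $\eta_n$ are bounded, and their weak limit points are subgradients of $E$ at $x$. Hence $\eta_n\rightharpoonup\eta$ and $w_n\rightharpoonup w$. As $L-R$ is compact,

$$Lw_n+\eta_n=Rx+(L-R)w_n\to Lw+\eta .$$

Thus (3.8) holds, and Lemma 2 gives (3.10). Since the graph of $\partial\phi$ is nonempty, $b<\infty$. ∎

The next lemma is a mean value inequality of the kind studied in [16].

**Lemma 4.** *Let $\phi$ be convex, l.s.c. and bounded below, with $\phi(a)<\infty$. Let $O\subset V$ be an open set containing the segment $a+[0,\tau]q$, and let $\beta\in\mathbf R$. Suppose $\langle\eta,q\rangle\le\langle\mu,w\rangle-\beta$ for all $w\in O$ and $\eta\in\partial\phi(w)$. Then $\phi(a+\tau q)\le\pi(\tau)$, where*

$$\pi(t)=\phi(a)+t(\langle\mu,a\rangle-\beta)+\tfrac12t^2\langle\mu,q\rangle .$$

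**Proof.** The function $\phi^\delta(x)=\min_w\{\phi(w)+\|w-x\|^2/(2\delta)\}$ is $C^1$, and its derivative lies in $\partial\phi(w)$ for the minimizing $w$. Let $K=1+\max_{[0,\tau]}\pi$. If $\phi^\delta(x)\le K$, then

$$\|w-x\|\le s_\delta:=\big(2\delta(K-\inf\phi)\big)^{1/2}.$$

Take $\delta$ so small that $O$ contains the closed $s_\delta$-neighbourhood of the segment and $\tau\|\mu\|s_\delta<1$. As long as $\phi^\delta(a+tq)\le K$, its derivative in $t$ is at most $\pi'(t)+\|\mu\|s_\delta$. Since $\phi^\delta(a)\le\pi(0)$, this gives

$$\phi^\delta(a+tq)\le\pi(t)+t\|\mu\|s_\delta<K .$$

By continuity the inequality persists on $[0,\tau]$. Let $\delta\to0$. ∎

**Proof of Theorem 3.** (a) The lower bound is contained in Theorem 2. Apply Lemma 4 to (3.10) with $a=0$, $q=p$, $\tau=1$ and $O=V$. It gives $-\gamma\le\phi(p)\le\frac12m(u)-b-\gamma$, that is,

$$b\le\tfrac12m(u).\tag{3.11}$$

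Since $\{\varepsilon_n\}$ was arbitrary, (a) follows.

(b) Fix $u\in U^*$. Write the given curve as $y_t=y+tw+o(t)$. The state equation provides $v_t=v+t\eta+o(t)\in\partial\varphi(y_t)$ with $\eta=\mu+L(p-w)$. Using (3.9) for both signs of $t$, we get $\langle\eta,p\rangle=\langle\mu,w\rangle$. Adding subgradient inequalities along the curve gives, for every integer $N\ge1$,

$$t^2\varphi_t(q)\ge\sum_{i=0}^{N-1}\langle v_{it/N}-v,\ y_{(i+1)t/N}-y_{it/N}\rangle+\langle v_t-v,\ y+tq-y_t\rangle .$$

Divide by $t^2$, let $t\downarrow0$ and $q\rightharpoonup p$, and then let $N\to\infty$. This yields

$$Q(u)\ge2\langle\eta,p\rangle-\langle\eta,w\rangle=m(u)+\langle L(w-p),w-p\rangle\ge m(u).\tag{3.12}$$

Along any subsequence furnished by Lemma 3, Theorem 2, (3.12) and (3.11) give

$$\tfrac12M\le\liminf c_{\varepsilon_n}\le\limsup c_{\varepsilon_n}\le b\le\tfrac12m(u)\le\tfrac12M .$$

Hence $c_{\varepsilon_n}\to M/2$, $m(u)=M$ and $\kappa\operatorname{dist}(u_n,U^*)^2/\varepsilon_n\to0$. Every subsequence contains such a subsequence, so all assertions except (3.7) follow.

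Finally, use $(y_n,v_n,u_n)$ in problem (1.3) with parameter $t\varepsilon_n$, where $t>0$. By (3.6),

$$(1-t)M/2\le(t^{-1}-1)\,G_n/\varepsilon_n^2+o(1).$$

Letting $n\to\infty$, and then $t\to1$ from each side, gives $G_n/\varepsilon_n^2\to M/2$. This proves (3.7). ∎

## 4. The clamped beam

Let $V=H_0^2(0,1)$, $Ay=y''''$, $U=L^2(0,1)$ and $f\in L^2(0,1)$. Let $B$ be the embedding, $h(u)=\frac\alpha2|u|^2$ with $\alpha>0$, and $g$ as in (iii). Let $\varphi$ be the indicator function of

$$K=\{y\in V\,;\ y\ge\psi\},\qquad\psi\in C^2[0,1],\quad\psi(0)<0,\quad\psi(1)<0 .$$

Hypotheses (i)–(v) hold.

For $u\in U^*$ put $z=y-\psi$. The reaction $\lambda=-v$ is a nonnegative measure carried by the compact set $\{z=0\}\subset(0,1)$. Hence $y''''$ is a finite measure and $z\in C^2[0,1]$. By Theorem 2, $p=-\alpha u$ belongs to $V\subset C^1[0,1]$. Each point of

$$X=\{x\in\operatorname{supp}\lambda\,;\ z''(x)>0\}$$

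is an isolated zero of $z$, hence an atom of $\lambda$. Define

$$\Sigma(u)=\alpha^2\sum_{x\in X}\frac{\lambda(\{x\})\,u'(x)^2}{(y-\psi)''(x)}.\tag{4.1}$$

**Theorem 4.** *In this setting $\Sigma$ is finite and attains its maximum on $U^*$, and*

$$j_\varepsilon=j_0-\frac\varepsilon2\max_{U^*}\Sigma+o(\varepsilon).\tag{4.2}$$

*All conclusions of Theorem 3(b) hold with $\Sigma$ and $\max\Sigma$ in place of $m$ and $M$.*

Thus contact intervals, degenerate contacts and contacts without reaction add nothing to the first order error. The summands in (4.1) have the form of Kawasaki's envelope-like term [10].

**Proof.** The last two paragraphs of the proof of Theorem 3 use only Theorem 2, Lemma 3, (3.11) and (3.12). It is therefore enough to prove $Q\ge\Sigma$ on $U^*$, and $b\le\frac12\Sigma(u)$ in Lemma 3.

*Step 1: the lower bound.* Fix $u\in U^*$. By Theorem 2, $Q(u)<\infty$. Consider any $t_n\downarrow0$ and $q_n\rightharpoonup p$ for which $\varphi_{t_n}(q_n)$ is bounded. Then

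$$z+t_nq_n\ge0,\qquad q_n\to p\ \text{ in }C^1,\qquad\varphi_{t_n}(q_n)=t_n^{-1}\int q_n\,d\lambda .$$

Hence $q_n$ and $p$ are nonnegative on $\{z=0\}$, and $p=0$ on $\operatorname{supp}\lambda$. If $z(x)=0$ and $s\in\mathbf R$, expanding $z+t_nq_n\ge0$ at $x+t_ns$ gives

$$\liminf q_n(x)/t_n\ge-sp'(x)-\tfrac12s^2z''(x).$$

Maximize in $s$ and apply Fatou's lemma. This gives $Q(u)\ge\Sigma(u)$, and also $p'=0$ at every atom of $\lambda$ outside $X$.

Isolated points of $\operatorname{supp}\lambda$ are atoms. At the other points of $\operatorname{supp}\lambda$ we have $p'=0$, because $p$ vanishes on the support. Consequently

$$\operatorname{supp}\lambda\setminus X\subset Z:=\{x\in[0,1]\,;\ p(x)=p'(x)=0\}.\tag{4.3}$$

*Step 2: the form of $\mu$.* Let $W=(0,1)\setminus\operatorname{supp}\lambda$. If $0\le\chi\in C_c^\infty(W)$, then $v\in\partial\varphi(y+t\chi)$ for $t>0$, and (3.9) gives $\langle\mu,\chi\rangle\ge0$. If $\chi$ is supported in $\{z>0\}$, it may have either sign for small $t$. So on $W$ the distribution $\mu$ is a nonnegative Radon measure $\nu$ carried by $\{z=0\}$. In particular $p\ge0$ $\nu$-a.e.

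Let $x\in X$, and let $I\Subset(0,1)$ be an open interval about $x$ with $z''>0$ on $\bar I$. We claim that

$$\langle\mu,\chi\rangle=\lambda(\{x\})\frac{\chi'(x)p'(x)}{z''(x)}\qquad\text{if }\chi\in V,\ \operatorname{supp}\chi\subset I,\ \chi(x)=0.\tag{4.4}$$

By density we may take $\chi$ smooth. For small $|t|$, the function $z+t\chi$ attains its minimum over $\bar I$ at

$$x_t=x-t\chi'(x)/z''(x)+o(t),$$

and the minimum value is $\ell_t=O(t^2)$. Choose $\vartheta\in C_c^\infty(I)$ equal to $1$ near $x$, and put

$$y_t=y+t\chi-\ell_t\vartheta,\qquad v_t=v-\lambda(\{x\})(\delta_{x_t}-\delta_x).$$

For small $|t|$ we have $y_t\in K$ and $y_t(x_t)=\psi(x_t)$, so $v_t\in\partial\varphi(y_t)$. Since $V\subset C^{1,1/2}$, the quotient $(v_t-v)/t$ converges strongly in $V'$ to the functional $q\mapsto\lambda(\{x\})\chi'(x)q'(x)/z''(x)$. Applying (3.9) for both signs of $t$ proves (4.4).

Now let $\chi\in C_c^\infty((0,1)\setminus Z)$. By (4.3), its support meets $\operatorname{supp}\lambda$ in a compact set of isolated points, hence in a finite subset of $X$. A partition of unity and (4.4) give

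$$\langle\mu,\chi p\rangle=\sum_{x\in X}\chi(x)\lambda(\{x\})\frac{p'(x)^2}{z''(x)}+\int_W\chi p\,d\nu.\tag{4.5}$$

Put $d=\operatorname{dist}(\cdot,Z)$, and note that $0,1\in Z$. Choose smooth $0\le\chi_k\le1$ with $\chi_k=0$ on $\{d\le1/k\}$, $\chi_k=1$ on $\{d\ge3/k\}$, and $|\chi_k^{(i)}|\le Ck^i$ for $i=1,2$.

Hardy's inequality on the components of $(0,1)\setminus Z$ shows that $p'/d$ and $p/d^2$ belong to $L^2((0,1)\setminus Z)$. Also $p''=0$ a.e. on $Z$. Hence $\chi_kp\to p$ in $V$, by dominated convergence. All terms on the right of (4.5) are nonnegative for $\chi=\chi_k$, and $1\ge\chi_k\to1$ off $Z$. Passing to the limit,

$$m(u)=\Sigma(u)+\int_{\{p>0\}}p\,d\nu.\tag{4.6}$$

*Step 3: the upper bound.* Take $u,\phi,b,\gamma$ from Lemma 3. Let $\zeta\in C_c^\infty(\{p>0\})$ with $0\le\zeta\le1$, and put

$$q=(1-\zeta)p,\qquad O=\{w\in V\,;\ w>0\text{ on }\operatorname{supp}\zeta\}.$$

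The set $O$ is open. Let $w\in O$ and $\eta\in\partial\phi(w)$, and take $w_n,\eta_n$ as in (3.8).

Since $G_n<\infty$, we have $y_n\ge\psi$ and $v_n\le0$. Since $w_n\to w$ uniformly, $y_n+\varepsilon_nw_n>\psi$ on $\operatorname{supp}\zeta$ for large $n$. Therefore $\langle v_n+\varepsilon_n\eta_n,\zeta p\rangle=0$, and so $\langle\eta_n,\zeta p\rangle\ge0$. In the limit, using (3.10),

$$\langle\eta,q\rangle\le\langle\eta,p\rangle\le\langle\mu,w\rangle-b-\gamma .$$

Let $\tau>0$. Apply Lemma 4 first on the segment from $0$ to $\tau p$, using (3.10) on all of $V$. Apply it again on the segment from $\tau p$ to $\tau p+q$, which lies in $O$. We obtain

$$-\gamma\le\phi(\tau p+q)\le\tfrac12\langle\mu,q\rangle-b-\gamma+C(\tau+\tau^2).$$

Letting $\tau\to0$ gives $2b\le m(u)-\int\zeta p\,d\nu$. Now let $\zeta$ increase to the indicator of $\{p>0\}$. By (4.6), $2b\le\Sigma(u)$. ∎

**Remark 2.** The value $j_\varepsilon$ is unchanged if, as in [2], $v$ is required to lie in $L^2$. Indeed, a finite gap means that $y\in K$ and that $\lambda=-v$ is a finite nonnegative measure, and then $G=\int(y-\psi)\,d\lambda$. Approximate $\lambda$ weakly* on $[0,1]$, hence strongly in $V'$, by nonnegative functions $\lambda_k\in L^2$. The states converge uniformly. Since $A^{-1}1>0$ in $(0,1)$ and $y>\psi$ near the ends, adding positive constants tending to $0$ to the $\lambda_k$ keeps the states in $K$. The costs then converge.

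## 5. Examples

In the first two examples $V=U=\mathbf R$, $A=B=I$ and $f=0$.

**Example 1.** Let $\varphi$ be the indicator of $[0,\infty[$, $h$ the indicator of $\{0\}$, and $g(y)=\frac12(y-1)^2$. Then

$$j_\varepsilon=\min_{y\ge0}\{g(y)+y^2/\varepsilon\}=\frac1{2+\varepsilon},\qquad M=\max_p\,(-p-p^2)=\frac14 .$$

So $c_\varepsilon\to M$, and the upper bound in Theorem 2 is sharp. The same values arise for $B=0$ and $h(u)=u^2$. Hence neither the smoothness of $h$ nor the density of the range of $B$ can be dropped from Theorem 3(a).

**Example 2.** Let $0\le a<\mu$ and $\mu-a\le\beta\le\infty$. Take

$$\varphi(y)=\tfrac a2y^2+\tfrac\beta2(y^-)^2,\qquad g(y)=\tfrac12(y+1+\mu)^2,\qquad h(u)=\tfrac12(u-1)^2,$$

where $\beta=\infty$ stands for the constraint $y\ge0$. For $u=y+v$,

$$g(y)+h(u)-g(0)-h(0)=\mu y-v+\tfrac12(y^2+u^2),$$

and $\mu y-v\ge0$ on the graph of $\partial\varphi$. Thus $U^*=\{0\}$, $p=1$, $Q=a$ and $M=\mu$. Rescaling $(y,v)$ by $\varepsilon$ gives

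$$\lim c_\varepsilon=-\inf_{y,v}\{\mu y-v+G(y,v)\}=\sup_{\varphi(y)<\infty}\{\varphi(y+1)-\varphi(y)-\mu y\}=\frac a2+\frac{(\mu-a)^2}{2\beta}.$$

As $\beta$ varies, the limit takes every value in $[Q/2,M/2]$. So Theorem 3(a) is the best possible estimate in terms of $Q$ and $M$.

**Example 3.** The coefficient in (4.2) can be positive. In Section 4 take

$$f=0,\qquad\Gamma=A^{-1}\delta_{1/2},\qquad\psi=\Gamma-(x-\tfrac12)^2,\qquad g(y)=\exp\int_0^{1/4}y\,dx .$$

As $\alpha\to\infty$ the optimal controls tend to $0$. Hence $y\to S(0)=\Gamma$ in $V$, $\lambda\to\delta_{1/2}$ in $V'$, and the contact sets shrink to $\frac12$. The masses of $\lambda$ stay bounded, so $y'''$ stays bounded and $y\to\Gamma$ in $C^2$. For large $\alpha$ the contact set is therefore a single point $x_0\in X$, with $x_0>\frac14$ and $p(x_0)=0$.

Suppose $p'(x_0)=0$. By Step 2 above, $\mu$ is a multiple of $\delta_{x_0}$, and $p''''=g'(y)-\mu$ gives $p\in C^2$. On $[x_0,1]$ the function $p$ is a cubic with two double zeros, so it vanishes there, and $p''(x_0)=0$. Integration by parts now gives

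$$0=\int_0^{x_0}p''''(x)\,x^2(x_0-x)\,dx=g(y)\int_0^{1/4}x^2(x_0-x)\,dx>0,$$

a contradiction. Hence $\Sigma(u)>0$, and the error is exactly of order $\varepsilon$.

**Remark 3.** The beam problem computed in [2] has control constraints. Theorems 1 and 2 apply to it, but (4.2) is not claimed for it. Nor do we claim that $\lim c_\varepsilon$ exists for every $\varphi$.
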